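\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cov}{\operatorname{Cov}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}[Thm]{Proposition.}
\newtheorem{Cor}[Thm]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the Karhunen--Lo\`eve expansion\\[1mm]
for a generalized Wiener bridge}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short elementary proof of the theorem of Barczy and Lovas on the Karhunen--Lo\`eve
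expansion of $B_t-g(t)\int_0^1g'(u)\,\dd B_u$, $t\in[0,1]$, with $B$ a standard Wiener process.
We solve the eigenvalue problem without differentiating $g$. Hence the proof covers every absolutely
continuous $g$ with $g(0)=0$ and $\int_0^1(g'(u))^2\,\dd u=1$, which answers a question of theirs.
Their equation for the non-zero eigenvalues holds without exception. Their formula for the eigenfunctions
holds except at those eigenvalues of the Wiener process whose eigenfunction is orthogonal to $g$.
There the formula gives the zero function, and our proof supplies the missing eigenspace, which has
dimension one or two.
\end{abstract}

\section{Introduction}

This note is about the Karhunen--Lo\`eve (KL) expansion that Barczy and Lovas
\cite[Theorem 1.3]{BarLov} found for a family of Gauss processes containing the Wiener bridge.
The covariance operators in this family are rank one perturbations of that of the Wiener process.
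Perturbations of this kind arise in goodness-of-fit testing with estimated parameters
(Darling \cite{Dar}, Kac, Kiefer and Wolfowitz \cite{KacKieWol}). Their spectra have been studied
for general Gauss processes (Nazarov \cite{Naz}), in higher rank (Petrova \cite{Pet}), and for
Gauss bridges (Chigansky, Kleptsyna and Marushkevych \cite{ChiKleMar}). Applications to small
deviations are surveyed by Nazarov and Petrova \cite{NazPet}.

The proof in \cite{BarLov} runs over several pages and needs an extra smoothness assumption.
Ours takes about one page. It uses Fubini's theorem and the solutions of $z''+\omega^2z=0$, and no
result of \cite{BarLov}. Like \cite{BarLov}, \cite{KacKieWol} and \cite{Naz}, we reduce the
eigenvalue problem to finitely many linear equations. Appendix \ref{Appendix} explains what is taken
from these papers and which steps become unnecessary.

We write $\NN$ for the positive integers, $\RR$ for the real numbers, $s\wedge t$ for $\min\{s,t\}$,
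and $\langle\cdot,\cdot\rangle$ for the inner product of the real space $L^2([0,1])$.
Throughout, $(B_t)_{t\in[0,1]}$ is a standard Wiener process, and $g:[0,1]\to\RR$ is absolutely
continuous with $g(0)=0$ and $\int_0^1(g'(u))^2\,\dd u=1$. The process under study is
\begin{equation}\label{def_Y}
 Y_t:=B_t-g(t)\int_0^1g'(u)\,\dd B_u,\qquad t\in[0,1].
\end{equation}
Its covariance is known, see \cite[Proposition 1.1]{BarLov}. We include the computation in
Section \ref{Section_Proofs}, where all the proofs are collected.

\begin{Pro}\label{Pro_cov}
Formula \eqref{def_Y} defines a centered Gauss process, and
$R(s,t):=\cov(Y_s,Y_t)=s\wedge t-g(s)g(t)$ for $s,t\in[0,1]$.
\end{Pro}

Let $A_R$ be the integral operator on $L^2([0,1])$ with kernel $R$. It is a covariance operator, so
its non-zero eigenvalues are positive. Choose an orthonormal basis in each of the corresponding
eigenspaces, and list the functions obtained as $e_k$, with eigenvalues $\lambda_k$. As $R$ is
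continuous, the KL theorem (Ash and Gardner \cite[Theorem 1.4.1]{AshGar}) provides independent
standard normal random variables $\xi_k$ such that
\begin{equation}\label{KL}
 Y_t=\sum_k\sqrt{\lambda_k}\,\xi_ke_k(t)
\end{equation}
in mean square, uniformly in $t\in[0,1]$. So the task is to solve $A_Re=\lambda e$ for $\lambda>0$.

For $\lambda>0$ we always write $\omega:=1/\sqrt\lambda$. As in \cite{BarLov}, let
\begin{gather*}
 a_g(\lambda):=\int_0^1g(t)\cos(\omega t)\,\dd t,\qquad
 b_g(\lambda):=\int_0^1g(t)\sin(\omega t)\,\dd t,\\
 c_g(\lambda):=\int_0^1\int_0^tg(u)g(t)\sin(\omega u)\cos(\omega t)\,\dd u\,\dd t.
\end{gather*}
In addition, put
\begin{align}
 p_g(\lambda)&:=\lambda^{3/2}+\sqrt\lambda\int_0^1g(t)^2\,\dd t+2c_g(\lambda),\notag\\
 w_\lambda(t)&:=\cos(\omega t)\int_0^tg(u)\sin(\omega u)\,\dd u
               +\sin(\omega t)\int_t^1g(u)\cos(\omega u)\,\dd u,\qquad t\in[0,1].\label{def_w}
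\end{align}

\begin{Pro}\label{Pro_eigenspace}
For every $\lambda>0$, the formula
\begin{equation}\label{form}
 e(t)=x\sin(\omega t)+y\big(\sqrt\lambda\,g(t)+w_\lambda(t)\big),\qquad t\in[0,1],
\end{equation}
defines a linear bijection from the solutions $(x,y)\in\RR^2$ of
\begin{equation}\label{system}
 x\cos\omega-y\,b_g(\lambda)\sin\omega=0,\qquad x\,b_g(\lambda)+y\,p_g(\lambda)=0
\end{equation}
onto the solutions $e\in L^2([0,1])$ of $A_Re=\lambda e$.
\end{Pro}

The main theorem can be read off from these two equations.

\begin{Thm}\label{Thm_main}
Let $g:[0,1]\to\RR$ be absolutely continuous with $g(0)=0$ and $\int_0^1(g'(u))^2\,\dd u=1$.
A number $\lambda>0$ occurs as an eigenvalue in the KL expansion \eqref{KL} of the process
\eqref{def_Y} if and only if, with $\omega=1/\sqrt\lambda$,
\begin{equation}\label{eigenvalue}
 \left(\lambda^{3/2}+\sqrt\lambda\int_0^1g(t)^2\,\dd t+2c_g(\lambda)\right)\cos\omega
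 +b_g(\lambda)^2\sin\omega=0.
\end{equation}
For such a $\lambda$ the eigenfunctions are as follows.
\begin{itemize}
\item[\rm(i)] If $\cos\omega$ and $b_g(\lambda)$ are not both zero, then $\lambda$ is simple, and
its normed eigenfunctions are
\begin{equation}\label{eigenfunction}
\begin{split}
 e(t)=C\bigg[&\sqrt\lambda\cos(\omega)\,g(t)
   +\big(a_g(\lambda)\cos\omega+b_g(\lambda)\sin\omega\big)\sin(\omega t)\\
  &+\cos(\omega)\cos(\omega t)\int_0^tg(u)\sin(\omega u)\,\dd u\\
  &-\cos(\omega)\sin(\omega t)\int_0^tg(u)\cos(\omega u)\,\dd u\bigg],\qquad t\in[0,1],
\end{split}
\end{equation}
with $C\in\RR$ determined up to sign by $\langle e,e\rangle=1$.
\item[\rm(ii)] If $\cos\omega=b_g(\lambda)=0$, then the eigenspace is spanned by $\sin(\omega t)$
when $p_g(\lambda)\ne0$, and it has the basis $\sin(\omega t)$, $\sqrt\lambda\,g(t)+w_\lambda(t)$
when $p_g(\lambda)=0$.
\end{itemize}
\end{Thm}

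\begin{Rem}\label{Rem_exception}
Formulas \eqref{eigenvalue} and \eqref{eigenfunction} are those of \cite[Theorem 1.3]{BarLov}, where
\eqref{eigenfunction} is asserted for every non-zero eigenvalue. That assertion needs the exception
made above: in case (ii) the bracket in \eqref{eigenfunction} is identically zero, so it cannot be
normed. Thus Theorem \ref{Thm_main} gives the statement of \cite{BarLov} wherever it is true, and
corrects it in the remaining case. Both alternatives in (ii) occur for infinitely differentiable
$g$, as two examples in Section \ref{Section_Proofs} show. For a perturbed Wiener bridge, multiple
eigenvalues were observed earlier by Nazarov \cite[Example 2]{Naz}.
\proofend
\end{Rem}

\begin{Rem}
In \cite{BarLov} the function $g$ is twice continuously differentiable, and
\cite[Remark 1.5]{BarLov} asks for an elementary proof that avoids both $g''$ and the theory of
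distributions. Ours is such a proof. The derivative $g'$ serves only to define $Y$ and to compute
$R$. In solving $A_Re=\lambda e$ we use nothing about $g$ but its continuity.
\proofend
\end{Rem}

The Wiener bridge required a separate argument inside the proof in \cite{BarLov}. Here it plays no
special role, and we recover its classical expansion only as an illustration.

\begin{Cor}\label{Cor_bridge}
For $g(t)=t$, that is, for $Y_t=B_t-tB_1$, the eigenvalues in \eqref{KL} are $(k\pi)^{-2}$,
$k\in\NN$, with normed eigenfunctions $\pm\sqrt2\sin(k\pi t)$.
\end{Cor}

\section{Proofs}\label{Section_Proofs}

We abbreviate $a_g(\lambda)$, $b_g(\lambda)$, $c_g(\lambda)$, $p_g(\lambda)$ and $w_\lambda$ to
$a$, $b$, $c$, $p$ and $w$.

\bigskip

\noindent{\bf Proof of Proposition \ref{Pro_cov}.}
Each $Y_t$ is the Wiener integral of the deterministic function $\mathbf 1_{[0,t]}-g(t)g'$.
So $Y$ is a centered Gauss process, and, by $\langle\mathbf 1_{[0,t]},g'\rangle=g(t)$ and
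$\langle g',g'\rangle=1$, we have
$R(s,t)=\langle\mathbf 1_{[0,s]}-g(s)g',\mathbf 1_{[0,t]}-g(t)g'\rangle=s\wedge t-g(s)g(t)$.
\proofend

\bigskip

\noindent{\bf Proof of Proposition \ref{Pro_eigenspace}.}
We first record four properties of $w$. When \eqref{def_w} is differentiated, the two terms
containing $g(t)$ cancel, leaving
\[
 w'(t)=-\omega\sin(\omega t)\int_0^tg(u)\sin(\omega u)\,\dd u
       +\omega\cos(\omega t)\int_t^1g(u)\cos(\omega u)\,\dd u.
\]
Hence $w\in C^2([0,1])$, and
\begin{equation}\label{w_facts}
 w''+\omega^2w=-\omega g,\qquad w(0)=0,\qquad w'(1)=-\omega b\sin\omega,\qquad
 \langle g,w\rangle=2c.
\end{equation}
In the last equality each summand of \eqref{def_w} contributes $c$, the second one by Fubini's theorem.

Next, $A_Re=Te-\langle g,e\rangle g$, where
\begin{equation}\label{def_T}
 (Te)(t):=\int_0^1(s\wedge t)e(s)\,\dd s=\int_0^t\int_r^1e(s)\,\dd s\,\dd r.
\end{equation}
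So every solution of $A_Re=\lambda e$ is continuous, and we may restrict ourselves to continuous $e$.
Moreover, $A_Re=\lambda e$ holds if and only if there is a $y\in\RR$ such that
\begin{equation}\label{split}
 \langle g,e\rangle+\lambda^{3/2}y=0\qquad\text{and}\qquad
 \lambda v=Te,\quad\text{where }v:=e-y\sqrt\lambda\,g.
\end{equation}
By \eqref{def_T}, $Te$ is the unique $C^2$ function with second derivative $-e$, value $0$ at $0$, and
derivative $0$ at $1$. Since $e=v+y\sqrt\lambda\,g$, the condition $\lambda v=Te$ therefore means
that $v\in C^2([0,1])$ and
\[
 v''+\omega^2v=-y\omega g,\qquad v(0)=0,\qquad v'(1)=0.
\]
By \eqref{w_facts}, the first two of these equations say that $z:=v-yw$ satisfies $z''+\omega^2z=0$
and $z(0)=0$. Equivalently, $z(t)=x\sin(\omega t)$ for some $x\in\RR$, that is, $e$ has the form
\eqref{form}. For $e$ of this form, \eqref{w_facts} gives
\begin{equation}\label{two}
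 v'(1)=\omega(x\cos\omega-yb\sin\omega),\qquad
 \langle g,e\rangle+\lambda^{3/2}y=xb+yp.
\end{equation}
So the two remaining conditions, $v'(1)=0$ and the first equation in \eqref{split}, are exactly
\eqref{system}.

Finally, the map is injective. If $(x,y)$ solves \eqref{system} and $e=0$, then $y=0$ by the second
identity in \eqref{two}, and then $x=0$ by \eqref{form}.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_main}.}
Fix $\lambda>0$. If $\cos\omega$ and $b$ are not both zero, then $(b\sin\omega,\cos\omega)\ne(0,0)$,
so the first equation in \eqref{system} means that $(x,y)=C(b\sin\omega,\cos\omega)$ for some $C\in\RR$.
The second equation becomes $C(p\cos\omega+b^2\sin\omega)=0$. By Proposition \ref{Pro_eigenspace},
$\lambda$ is an eigenvalue if and only if \eqref{eigenvalue} holds, and then its eigenspace is spanned by
\[
 b\sin(\omega)\sin(\omega t)+\cos(\omega)\big(\sqrt\lambda\,g(t)+w(t)\big).
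\]
This is the bracket in \eqref{eigenfunction}, since
$\int_t^1g(u)\cos(\omega u)\,\dd u=a-\int_0^tg(u)\cos(\omega u)\,\dd u$.

If $\cos\omega=b=0$, then \eqref{eigenvalue} holds and \eqref{system} reduces to $yp=0$. By
Proposition \ref{Pro_eigenspace}, $\lambda$ is an eigenvalue with the eigenspace described in (ii).
\proofend

\bigskip

\noindent{\bf Examples for Remark \ref{Rem_exception}.}
For $k\in\NN$ let $\mu_k:=((k-\frac12)\pi)^{-2}$ and $\phi_k(t):=\sqrt2\sin((k-\frac12)\pi t)$.
These are the eigenvalues and eigenfunctions of the Wiener process: $T\phi_k=\mu_k\phi_k$. Both
$(\phi_k)_{k\in\NN}$ and $(\sqrt{\mu_k}\,\phi_k')_{k\in\NN}$ are orthonormal bases of $L^2([0,1])$.
Case (ii) of Theorem \ref{Thm_main} means that $\lambda=\mu_k$ and $\langle g,\phi_k\rangle=0$ for some $k$.

First take $g:=\sqrt{\mu_1}\,\phi_1$, the function used in \cite{BarLov} to show that $0$ can be an
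eigenvalue. Then $A_R\phi_1=0$, and $A_R\phi_k=\mu_k\phi_k$ for $k\geq2$. So all the non-zero
eigenvalues are simple, and all of them fall under case (ii).

Next take $g:=\sqrt{\mu_1/675}\,(25\phi_1+\sqrt2\,\phi_3)$. Since $\mu_3=\mu_1/25$, we have
$\langle g',g'\rangle=(625+50)/675=1$. As $\langle g,\phi_2\rangle=0$, the number $\mu_2=\mu_1/9$
falls under case (ii), with eigenfunction $\phi_2$. For $h:=\sqrt2\,\phi_1-\phi_3$ we also get
\[
 A_Rh=\mu_1\Big(\sqrt2\,\phi_1-\frac1{25}\phi_3\Big)
      -\frac{24\sqrt2\,\mu_1}{675}\big(25\phi_1+\sqrt2\,\phi_3\big)=\frac{\mu_1}9\,h.
\]
Hence $\mu_2$ is a double eigenvalue.
\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{Cor_bridge}.}
For $g(t)=t$, evaluating the integrals gives $b=\lambda\sin\omega-\sqrt\lambda\cos\omega$ and
$\sqrt\lambda\,g(t)+w(t)=\kappa\sin(\omega t)$, where $\kappa:=\lambda\cos\omega+\sqrt\lambda\sin\omega$.
Thus $p=\lambda^{3/2}+\langle g,\sqrt\lambda\,g+w\rangle=\lambda^{3/2}+\kappa b$. As
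$\kappa\cos\omega+b\sin\omega=\lambda$, the left-hand side of \eqref{eigenvalue} equals
$\lambda^{3/2}\cos\omega+\lambda b=\lambda^2\sin\omega$, and the bracket in \eqref{eigenfunction}
equals $\lambda\sin(\omega t)$. The roots are $\omega=k\pi$, $k\in\NN$, and case (i) applies to each of them.
\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Connections with the papers \cite{BarLov} and \cite{Naz}}\label{Appendix}

The general scheme of our proof is classical. One solves an inhomogeneous differential equation, and
then imposes the boundary conditions and one consistency equation. Nazarov \cite[Section 3]{Naz}
formulates this as an algorithm for covariances that are Green functions, traces it back to Kac,
Kiefer and Wolfowitz \cite{KacKieWol}, and extends it by means of distributions in
\cite[Section 4]{Naz}. Barczy and Lovas \cite{BarLov} follow the same scheme for the process
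\eqref{def_Y}, and formulas \eqref{eigenvalue} and \eqref{eigenfunction} are due to them. In their
notation our unknowns are given by $A=x+y\,a_g(\lambda)$ and $K=-\lambda^{3/2}y$. Three changes
account for the shorter proof.

First, we write the differential equation for $v=Te/\lambda$, which is always twice differentiable,
whereas \cite{BarLov} and \cite{Naz} write it for $e$. The equation for $e$ contains $g''$, and its
boundary condition contains $g'(1)$. In \cite{BarLov} this problem is shown to be equivalent to
$A_Re=\lambda e$, and $g''$ is then removed by repeated integration by parts. In our proof these
derivatives never appear.

Second, one has to know that a non-zero solution of the linear equations yields a non-zero function.
In \cite{BarLov} this is deduced from the linear independence of two functions. That takes two more
differentiations, and it fails for $g(t)=\pm t$, so these two cases are computed separately. We need
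injectivity only on the solutions of \eqref{system}. There it holds for every $g$, because
$y=-\lambda^{-3/2}\langle g,e\rangle$ can be recovered from $e$.

Third, $w_\lambda$ is the usual variation of parameters solution, with the limits of integration
chosen so that its kernel is symmetric. As a result $2c_g(\lambda)$ appears at once, and
$a_g(\lambda)$ does not enter \eqref{system}. The first equation in \eqref{system} gives the
eigenfunction, and the second gives the equation for the eigenvalues. We never divide by
$a_g(\lambda)\cos\omega+b_g(\lambda)\sin\omega$, so the separate verification made in \cite{BarLov}
when this quantity vanishes is not needed.

Another known route to the eigenvalues is the formula of Bateman \cite{Bat} for the Fredholm
determinant of a finite rank perturbation, see \cite[formula (2.5)]{Naz}. It expresses the determinant
of $A_R$ through a series over the eigenpairs $(\mu_k,\phi_k)$, or equivalently through the resolvent
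of $T$. To reach Theorem \ref{Thm_main} in this way, one must still put the resolvent in closed form,
and treat the eigenfunctions separately at its poles $\lambda=\mu_k$. The proof of Proposition
\ref{Pro_eigenspace} uses neither Fredholm determinants nor the spectrum of $T$, and it is the same
for every $\lambda>0$.

\begin{thebibliography}{9}

\bibitem{AshGar}
R.~B. Ash and M.~F. Gardner.
\newblock {\em Topics in Stochastic Processes}.
\newblock Academic Press, New York, 1975.

\bibitem{BarLov}
M.~Barczy and R.~L. Lovas.
\newblock Karhunen--Lo\`eve expansion for a generalization of Wiener bridge.
\newblock {\em Lith. Math. J.}, 58(4):341--359, 2018.
\newblock Cited with the numbering of arXiv:1602.05084.

\bibitem{Bat}
H.~Bateman.
\newblock A formula for the solving function of a certain integral equation of the second kind.
\newblock {\em Messenger Math.}, 37:179--187, 1908.

\bibitem{ChiKleMar}
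P.~Chigansky, M.~Kleptsyna and D.~Marushkevych.
\newblock On the eigenproblem for Gaussian bridges.
\newblock {\em Bernoulli}, 26(3):1706--1726, 2020.

\bibitem{Dar}
D.~A. Darling.
\newblock The Cram\'er--Smirnov test in the parametric case.
\newblock {\em Ann. Math. Statist.}, 26(1):1--20, 1955.

\bibitem{KacKieWol}
M.~Kac, J.~Kiefer and J.~Wolfowitz.
\newblock On tests of normality and other tests of goodness of fit based on distance methods.
\newblock {\em Ann. Math. Statist.}, 26(2):189--211, 1955.

\bibitem{Naz}
A.~I. Nazarov.
\newblock On a set of transformations of Gaussian random functions.
\newblock {\em Theory Probab. Appl.}, 54(2):203--216, 2010.
\newblock Cited with the numbering of arXiv:0805.1967.

\bibitem{NazPet}
A.~Nazarov and Yu.~Petrova.
\newblock $L_2$-small ball asymptotics for Gaussian random functions: a survey.
\newblock arXiv:2305.08927, 2023.

\bibitem{Pet}
Yu.~Petrova.
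\newblock $L_2$-small ball asymptotics for a family of finite-dimensional perturbations of Gaussian functions.
\newblock arXiv:1905.07804, 2019.

\end{thebibliography}

\end{document}
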